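# The Price of Model-Free Variable Selection with Lipschitz Quantile Gradients: A Phase Transition at Seventeen Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Model-free variable selection seeks the covariates that affect some conditional quantile of the response. We determine how large the quantile gradients must be for exact selection of at most $s$ out of $p$ variables, with $s\ge2$ fixed and $\log p\le n$. The quantile functions have Lipschitz gradients on a fixed range of levels. The conditional density is bounded and satisfies a standard growth condition, but it need not be smooth. For uniform covariates, the minimax signal strength is, up to constants,

$$\Big(\frac{\log p}{n}\Big)^{1/4}+\Big(\frac{\log p}{n^2}\Big)^{1/(s+8)}+\Big(\frac{\log p}{n^{(3s+5)/(s+3)}}\Big)^{1/(2s+1)}.$$

The same strength suffices when the covariates are independent, or have known conditional densities, provided that the design densities are bounded above and below. The first two terms form the threshold for selection through the conditional mean. Thus being model-free costs only a constant factor when $s\le17$, whereas it costs a power of $n$ when $s\ge18$ and $\log p=n^{o(1)}$. We give upper and lower bounds for every Hölder smoothness $\beta>1$. They match when $\beta\le2$, when $s\le14$, and in further explicit ranges.

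**Key words and phrases:** Chaining, conditional independence, learning gradients, minimax separation, quantile regression, variable selection.

## 1. Introduction

A covariate can change the spread or the shape of a response while leaving its mean untouched. To find such covariates, He, Wang and Lv (2018) called a variable informative when some conditional quantile function has a non-zero derivative in its direction. They learned the gradients at many quantile levels jointly, and proved selection consistency for a fixed number of covariates, under assumptions that include bounded Hessians of the quantile functions. They left diverging dimension open. Their formulation also raises a more basic question: how much is lost by searching all the quantiles instead of the mean?

For the mean, the limits of selection are well understood. Comminges and Dalalyan (2012) found tight conditions and minimax separation rates in high dimension, in the tradition of Ingster and Suslina (2003). Kernel methods based on the gradient of the mean include Ye and Xie (2012) and He, Wang and Lv (2021). For the whole conditional distribution, sufficient conditions for consistency were obtained by Chen, He and Wang (2021) with kernels, and by Azadkia and Chatterjee (2021) and Huang, Deb and Sen (2022) with neighborhood graphs. To our knowledge, the smallest quantile gradient that permits selection has not been identified.

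Another line of work concerns minimax tests of conditional independence. Neykov, Balakrishnan and Wasserman (2021) assume smoothness in total variation. Neykov et al. (2023) assume a Wasserstein–Lipschitz condition and treat one conditioning variable. Smoothness of quantile functions is also a condition of Wasserstein type. The phenomenon found here, however, needs smoothness above one and many conditioning variables.

We determine the selection threshold, with no logarithmic gap, at the smoothness level of He, Wang and Lv (2018). It contains a term that has no counterpart for the mean. Smooth quantile surfaces can carry their signal in very thin layers. These layers would be easy to detect if their slopes were known, but the slopes are set by the other informative variables and can only be estimated. Once there are more than seventeen informative variables, this uncertainty can determine the rate. We prove that no method avoids the cost, and we construct a method that pays no more.

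The method needs no marginal signal, no kernel representation and no moment condition. On the other hand, it uses information about the design that He, Wang and Lv (2018) do not require, and it searches over subsets of size $s$.

Several tools are borrowed. Resampling a covariate is the model-X idea of Candès et al. (2018). Learning a statistic on one half of the sample and evaluating it on the other follows Gerber, Han and Polyanskiy (2023) and Kim and Ramdas (2024). Combining a local polynomial correction with much closer pairs resembles the variance estimator of Dobriban et al. (2026). The proofs also use chaining, a Calderón–Zygmund stopping argument, Ingster's random signs, and the near orthogonality of differently tilted wave packets that is familiar from harmonic analysis.

Section 2 constructs the selector, and Section 3 states its guarantee, the lower bound and the resulting threshold. Section 4 lists what remains open. All proofs are in the Appendix.

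## 2. Methodology

### 2.1. Quantile gradients and conditional independence

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. Let $F(y\mid x)$ and $Q_\tau(x)$ be the conditional distribution and quantile functions. Fix $\tau_0\in(0,1/4]$ and put $I=[\tau_0,1-\tau_0]$. The signal of $X^l$ is

$$\kappa_l=\Big[\int_I\int_{[0,1]^p}\Big\{\frac{\partial Q_\tau(x)}{\partial x^l}\Big\}^2dx\,d\tau\Big]^{1/2}.$$

Fix a sparsity bound $s\ge2$, a smoothness $\beta>1$ and a constant $L\ge s+1/\tau_0$. Throughout, $s<p\le e^n$. Write

$$d=s-1,\qquad k=\lceil\beta\rceil-1,\qquad\Lambda=\log p,\qquad\ell_0=n^{-1/(2\beta+d)},$$

and define

$$h_1=\Big(\frac\Lambda n\Big)^{\frac1{2\beta}},\quad h_2=\Big(\frac\Lambda{n^2}\Big)^{\frac1{4\beta+s}},\quad h_3=\Big(\frac{\Lambda\ell_0^{d(\beta-1)}}{n^2}\Big)^{\frac1{\beta s+1}},\quad h_*=\max(h_1,h_2,h_3).\tag{2.1}$$

We run one test for each index $l$ and each set $T$ of $d$ other indices. The test uses a known function $\omega_l:[0,1]^p\to[1/L,1]$ such that $X^l$ is independent of the remaining covariates $X^{-l}$ under the law proportional to $\omega_l\,dP_X$. For independent covariates, take $\omega_l=1$.

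Keep observation $i$ with probability $\omega_l(X_i)$, and put $m=\lfloor n/(10L)\rfloor$. The first $m$ observations kept form a pilot sample. Arrange the next $4m$ into $2m$ pairs. From a pair $(X,Y),(X',Y')$ and an independent fair sign $\sigma$, form

$$V=(Z,W,Y),\qquad Z=X^T,\qquad W=\begin{cases}X^l,&\sigma=1,\\X'^l,&\sigma=-1,\end{cases}$$

where $X^T$ is the subvector indexed by $T$. If $Y$ is independent of $X^l$ given $X^{-l}$, then $\sigma$ is independent of $V$.

### 2.2. Proposed formulation

We construct features of $V$ that are correlated with $\sigma$ when $X^l$ is informative. A dyadic number is one of $1,1/2,1/4,\ldots$. Let $h$ and $\ell_n$ be the smallest dyadic numbers that are at least $h_*$ and $\ell_0$, respectively. The construction uses constants $K_1,K_2,K_3$ and small dyadic constants $\eta_1,\eta$, all specified in the Appendix.

*Pilot surfaces.* Let $J\subset[0,1]^d$ be a dyadic cube with side $\ell\ge\ell_n$ and center $z_J$. Let $\mathcal F(J)$ be the finite set of polynomials in $z-z_J$ of degree at most $k$ with coefficients in $\ell^\beta\mathbb Z\cap[-L,L]$. Divide $J$ into subcubes $J'$ of side $\eta_1\ell$, and put

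$$F_{J'}(g)=P\{Y\le g(Z)\mid Z\in J'\},$$

computed under the law of a kept observation. Let $\widehat F_{J'}(g)$ be its empirical version in the pilot sample, with value $0$ if $J'$ contains no pilot point. Call $g\in\mathcal F(J)$ *admissible* if

$$\max_{J',J''}|\widehat F_{J'}(g)-\widehat F_{J''}(g)|\le K_1\ell^\beta.$$

An admissible polynomial looks like a quantile surface at some unspecified level. Choose greedily a maximal family $\mathcal G(J)$ of admissible polynomials, any two of which differ by at least $\ell^\beta$ at every point of $J$.

*Levels.* For dyadic $r\le\eta$, define

$$\ell(r)=\max(r/\eta,\ell_n),\qquad b_r=r\,\ell(r)^{\beta-1},\qquad v_r=h\min(r,h)^d\,b_r.$$

Note that $2b_r\le b_{2r}\le2^\beta b_r$. Let $r_0$ be the largest dyadic $r\le\eta$ with $b_r\le\eta h^\beta$. The levels are the dyadic numbers $r\in[r_0,\eta]$. For a dyadic cube $J$ of side at most $\ell(r)$, let $J^+$ be the dyadic cube of side $\ell(r)$ containing it, and put

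$$\mathcal N_r(J)=\{g+ib_r:\ g\in\mathcal G(J^+),\ i\in\mathbb Z,\ |ib_r|\le K_2\ell(r)^\beta\}.$$

*Features.* A box $B$ of level $r$ is the product of a dyadic cube $J\subset[0,1]^d$ of side $\min(r,\eta h)$ and a dyadic interval of length $\eta h$. For $r<\eta$, its features are

$$1_B(z,w)\big[1\{y\le u(z)\}-1\{y\le u'(z)\}\big],\tag{2.2}$$

where $u\in\mathcal N_r(J)$, $u'\in\mathcal N_{2r}(J)$ and $\sup_J|u-u'|\le K_3b_r$. For $r=\eta$, its features are $1_B(z,w)1\{y\le u(z)\}$ with $u\in\mathcal N_\eta(J)$.

Let $\psi_r$ be the vector of all features of level $r$. The full feature vector is $\psi=(\pi_r\psi_r)_r$, where

$$\pi_r^2=\frac{b_r}{v_re_r},\qquad e_r^2=\frac{\sqrt{\Lambda/v_r}+\Lambda}{n}.\tag{2.3}$$

### 2.3. Computing algorithm

**Algorithm 1**

**given** a level $\alpha$, **for** each pair $(l,T)$:

1. Thin the sample with $\omega_l$. If fewer than $5m$ observations remain, do not reject.
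2. Build $\psi$ from the pilot sample.
3. Compute $\widehat\delta=m^{-1}\sum_{i\le m}\sigma_i\psi(V_i)$, and put $t_i=\langle\widehat\delta,\psi(V_i)\rangle$ for $m<i\le2m$.
4. Reject if
$$\sum_{i>m}\sigma_it_i>\Big\{2\log(p^s/\alpha)\sum_{i>m}t_i^2\Big\}^{1/2}.\tag{2.4}$$

**return** $\widehat{\mathcal A}=\{l:\text{ the test rejects for some }(l,T)\}$.

There are at most $p^s$ tests, and the number of features in each is polynomial in $n$.

## 3. Minimax Selection Thresholds

Let $\|f\|_\beta$ be the largest among the sup norms of the partial derivatives of $f$ of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. For $\beta=2$, a bound on this norm makes the gradient Lipschitz.

**Assumption 1.** *Every $s$-dimensional subvector of $X$ has a density with values in $[1/L,L]$. Functions $\omega_l$ as in Section 2.1 are known.*

**Assumption 2.** *For a set $\mathcal A^*$ with $|\mathcal A^*|\le s$, the distribution $F(\cdot\mid x)$ depends only on $x^{\mathcal A^*}$.*

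**Assumption 3.** *The distribution $F(\cdot\mid x)$ has a density bounded by $L$. For all $\tau\in I$, $x$ and $u\in\mathbb R$,*

$$\|Q_\tau\|_\beta\le L,\qquad|F\{Q_\tau(x)+u\mid x\}-\tau|\ge\min(|u|,1)/L.$$

Assumption 1 covers independent covariates with unknown marginal densities bounded above and below. It also covers dependent covariates for which each density of $X^l$ given $X^{-l}$ is known and bounded above and below; take $\omega_l$ proportional to its reciprocal. With $\beta=2$, the smoothness in Assumption 3 corresponds to the Hessian bound of He, Wang and Lv (2018). The growth condition is of the type used by Steinwart and Christmann (2011). It permits heteroscedastic Gaussian or Cauchy errors.

**Theorem 1.** *Let $\alpha\in(0,1/2)$. There are tuning constants and constants $C_1,n_0$, depending only on $(\alpha,\beta,s,L,\tau_0)$, such that the following hold for $n\ge n_0$ and $s<p\le e^n$.*

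*(i) Under Assumptions 1 and 2, $P(\widehat{\mathcal A}\subset\mathcal A^*)\ge1-\alpha$.*

*(ii) Under Assumptions 1–3, if $\kappa_l\ge C_1h_*^{\beta-1}$ for all $l\in\mathcal A^*$, then $P(\widehat{\mathcal A}=\mathcal A^*)\ge1-2\alpha$.*

For the converse, let $\mathcal P(\kappa)$ be the set of laws with $X$ uniform that satisfy Assumptions 2 and 3 and have $\kappa_l\ge\kappa$ for all $l\in\mathcal A^*$. Put

$$h_4=(n^2\ell_0^d)^{-1/(s+\beta)}.$$

**Theorem 2.** *There are $c_1>0$ and $n_0$, depending only on $(\beta,s,L,\tau_0)$, with the following property. If $n\ge n_0$, $s<p\le e^n$ and*

$$0<\kappa\le c_1\max\{h_1,h_2,\min(h_3,h_4)\}^{\beta-1},$$

*then every selector, randomized or not, has error probability greater than $1/4$ under some law in $\mathcal P(\kappa)$.*

Let $\kappa^*$ be the infimum of those $\kappa>0$ for which some selector has error probability at most $1/4$ throughout $\mathcal P(\kappa)$.

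As a benchmark, define $\kappa^{\rm mean}$ in the same way for the class in which the mean $\mu(x)=E(Y\mid X=x)$ carries the signal. In that class, Assumption 3 is replaced by $E(Y^2\mid X)\le L^2$ and $\|\mu\|_\beta\le L$, and $\kappa_l$ is replaced by $\|\partial\mu/\partial x^l\|_2$. The following rate has the classical form found by Comminges and Dalalyan (2012). We include a short proof for the present setting.

**Proposition 1.** *For large $n$, uniformly in $s<p\le e^n$, $\kappa^{\rm mean}\asymp\max(h_1,h_2)^{\beta-1}$.*

The comparison of the two thresholds is governed by the inequality

$$(\beta-1)d(d-1)\le6\beta(2\beta+d).\tag{3.1}$$

**Theorem 3.** *The following hold for large $n$ and $s<p\le e^n$.*

*(i) If $1<\beta\le2$, then $\kappa^*\asymp h_*^{\beta-1}$ for every $s\ge2$, uniformly in $p$.*

*(ii) If (3.1) holds, then $\kappa^*\asymp\kappa^{\rm mean}$, uniformly in $p$. This is the case for every $\beta>1$ when $s\le14$.*

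*(iii) Suppose that (3.1) fails, that $d>3\beta^2-5\beta$ and that $\log p=n^{o(1)}$. Then $\kappa^*\asymp h_3^{\beta-1}$, and $\kappa^*/\kappa^{\rm mean}\ge n^c$ for some $c>0$. For $\beta\le3$, the second condition follows from the first.*

At $\beta=2$, part (i) is the formula in the abstract, and (3.1) becomes $(d-16)(d+3)\le0$. The transition therefore occurs exactly after $s=17$. For fixed $p$ and $s\ge18$, the sample size needed at signal $\kappa$ is of order

$$\kappa^{-(s+3)(2s+1)/(3s+5)},$$

against $\kappa^{-(s+8)/2}$ for the mean. Both are far below the order $\kappa^{-(s+4)}$ needed to estimate a gradient with error $\kappa$ (Stone (1982)). The number $14$ in part (ii) cannot be increased, since part (iii) applies to $\beta=3$ and $s=15$.

The scale $h_3$ has a simple interpretation. Move the quantile surfaces by $h^\beta$, over cubes of side $h$, within a band of levels of width $h^\beta$. This creates a gradient of order $h^{\beta-1}$ and changes the density by a constant. The slope of the band in the other $d$ variables can be estimated only to within $\ell_0^{\beta-1}$, so the band can be followed only over a distance $r=h^\beta/\ell_0^{\beta-1}$. The number of usable pairs of observations is then of order $n^2h^{1+\beta}r^d$. Equating this to $\log p$ gives $h=h_3$.

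## 4. Summary

Under the stated design and density conditions, we have found the order of the signal needed for model-free selection with Lipschitz quantile gradients, for fixed $s$ and $\log p\le n$. It agrees with the threshold for the mean up to seventeen informative variables. Beyond that, it is polynomially larger when $\log p=n^{o(1)}$.

Three questions remain open here. For $\beta>2$, our bounds need not match outside the ranges of Theorem 3. Dependent designs with unknown conditional densities are not covered. Finally, the selector uses $\beta$, $L$ and the bound $s$, and we have not studied adaptation to them or growing $s$.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $p$ or the underlying law.

### A.1. The test

Suppose that $l\notin\mathcal A^*$. Thinning does not change the law of $Y$ given $X$, so after thinning $X^l$ is independent of $(X^{-l},Y)$. Given the scores $t_i$, the signs in (2.4) are therefore independent and fair. By Hoeffding's inequality, the test rejects with probability at most $\alpha/p^s$. A union bound proves Theorem 1(i).

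For the power, condition on the pilot sample, and put $\delta=E\{\sigma\psi(V)\}$ and $\Sigma=E\{\psi(V)\psi(V)^\top\}$.

**Lemma 1.** *If $\delta\ne0$, the probability that (2.4) fails is at most*

$$8\{1+\log(p^s/\alpha)\}\Big(\frac{\|\Sigma\|_F^2}{m^2\|\delta\|^4}+\frac{\|\Sigma\|_{\rm op}}{m\|\delta\|^2}\Big).$$

*Proof.* Put $S_1=m^{-1}\sum_{i>m}\sigma_it_i$, $S_2=m^{-1}\sum_{i>m}t_i^2$ and $A=\|\Sigma\|_F^2/m+\|\Sigma\|_{\rm op}\|\delta\|^2$. Since ${\rm Cov}(\widehat\delta)\preceq\Sigma/m$, we have $ES_2=E(\widehat\delta^\top\Sigma\widehat\delta)\le A$. Conditioning on $\widehat\delta$ gives

$$ES_1=\|\delta\|^2,\qquad{\rm Var}(S_1)\le(\delta^\top\Sigma\delta+ES_2)/m\le2A/m.$$

The test rejects if $S_1\ge\|\delta\|^2/2$ and $2\log(p^s/\alpha)S_2/m<\|\delta\|^4/4$. Apply Chebyshev's inequality to the first condition and Markov's inequality to the second. ∎

### A.2. The pilot surfaces

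Fix $l\in\mathcal A^*$ and $T\supset\mathcal A^*\setminus\{l\}$. Fewer than $5m$ observations are kept with probability at most $e^{-n/(8L)}$, which is below $\alpha/(3s)$ for large $n$. We condition on the complementary event.

Write $x=(z,w)$. The law of $(X^T,X^l)$ after thinning is a product $\nu=\nu_Z\otimes\nu_W$, with density in $[L^{-2},L^2]$. Define

$$q_\tau(z)=\int Q_\tau(z,w)\,d\nu_W(w),\qquad D_\tau=Q_\tau-q_\tau.$$

Then $\|q_\tau\|_\beta\le L$ and $\|D_\tau\|_\beta\le2L$. For functions of $(\tau,x)$, let $\|\cdot\|$ be the norm of $L^2(d\tau\,d\nu)$ on $I\times[0,1]^s$. Let $\|\cdot\|_J$ be the norm of $L^2(\nu)$ on $J\times[0,1]$, and put

$$a_\tau(J)=\|D_\tau\|_J/\nu_Z(J)^{1/2}.$$

We use two elementary facts. First, by Assumption 3, for $\tau\in I$ and $y$ in any fixed bounded interval,

$$F(y\mid x)-\tau=\theta\,\{y-Q_\tau(x)\},\qquad c\le\theta=\theta(x,y,\tau)\le L.\tag{A.1}$$

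Second, if $\|f\|_\beta\le2L$ and $B\subset[0,1]^s$ is a cube of side $\rho$, then

$$\sup_B|\nabla f|\le C\Big[\rho^{-1}\Big\{\frac1{\nu(B)}\int_Bf^2d\nu\Big\}^{1/2}+\rho^{\beta-1}\Big].\tag{A.2}$$

Indeed, the Taylor polynomial approximates $f$ within $C\rho^\beta$ and $\nabla f$ within $C\rho^{\beta-1}$. After rescaling $B$ to the unit cube, all norms on polynomials of degree at most $k$ are equivalent.

Square (A.2) with $f=D_\tau$ and $\rho=h$, sum over cubes and integrate over $\tau$. Since $\partial_wD_\tau=\partial_wQ_\tau$, this gives $\kappa_l\le C(\|D\|/h+h^{\beta-1})$. Hence

$$\|D\|\ge C_2h^\beta,\tag{A.3}$$

where $C_2$ can be made as large as we wish by increasing $C_1$.

Call a dyadic cube $J$ of side $\ell\ge\ell_n$ *reliable* if $|\widehat F_{J'}(g)-F_{J'}(g)|\le K_0\ell^\beta$ for all its subcubes $J'$ and all $g\in\mathcal F(J)$. Put $M=2L$ and $M'=2^{\beta+d/2}L^2M$.

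**Lemma 2.** *There is $\eta_1$, depending only on $(\beta,s,L)$, such that for every $K_0$ one can choose $K_1,K_2$ with the following property. If $J$ is reliable with side $\ell$, $\tau\in I$ and $a_\tau(J)\le M'\ell^\beta$, then some $g\in\mathcal G(J)$ satisfies*

$$\sup_J|g-q_\tau|\le K_2\ell^\beta,\qquad\sup_J|\nabla(g-q_\tau)|\le K_2\ell^{\beta-1}.$$

*Proof.* Rounding the Taylor coefficients of $q_\tau$ gives $g_0\in\mathcal F(J)$ with $|g_0-q_\tau|\le C\ell^\beta$ and $|\nabla(g_0-q_\tau)|\le C\ell^{\beta-1}$ on $J$. The mean of $|D_\tau|$ on any $J'\times[0,1]$ is at most $L^2\eta_1^{-d/2}M'\ell^\beta$. By (A.1), every $g\in\mathcal F(J)$ therefore satisfies

$$\big|F_{J'}(g)-\tau-E\{\theta\,(g-g_0)(Z)\mid Z\in J'\}\big|\le K'\ell^\beta,\tag{A.4}$$

where $\theta\in[c,L]$ depends on $g$ and the covariates, and $K'$ depends only on $(\eta_1,\beta,s,L)$. Take $K_1=2K_0+2K'$. Then $g_0$ is admissible.

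By maximality, some $g\in\mathcal G(J)$ has $|g-g_0|<\ell^\beta$ at a point of $J$. Let $J''$ be a subcube containing that point. Put $t=\sup_J|g-g_0|$, and let $J'$ be a subcube on whose closure the supremum is attained.

Equivalence of norms gives $|\nabla(g-g_0)|\le Ct/\ell$. Thus $g-g_0$ oscillates by at most $C\eta_1t$ on each subcube, with $C$ independent of $\eta_1$. For small $\eta_1$ it has constant sign on $J'$, and (A.4) yields

$$|F_{J'}(g)-F_{J''}(g)|\ge c(1-C\eta_1)t-L(\ell^\beta+C\eta_1t)-2K'\ell^\beta.$$

Fix $\eta_1$ so that the coefficient of $t$ is at least $c/2$. The left side is at most $(K_1+2K_0)\ell^\beta$, because $g$ is admissible and $J$ is reliable. Hence $t\le C\ell^\beta$, and both conclusions follow. ∎

We now choose $K_0$. The sets $\{y\le g(z)\}$, with $g$ a polynomial of degree at most $k$, form a Vapnik–Chervonenkis class. For such a class, the expected uniform deviation of the empirical measure of $N$ observations is at most $C(1+N)^{-1/2}$ (van der Vaart and Wellner (1996, Sections 2.6 and 2.14)). The number $N$ of pilot points in $J'$ is binomial, so $E(1+N)^{-1}\le1/\{m\nu_Z(J')\}$. By Markov's inequality, a cube of side $\ell$ is unreliable with probability at most

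$$CK_0^{-1}(n\ell^{2\beta+d})^{-1/2}\le CK_0^{-1}(\ell_n/\ell)^{\beta+d/2}.$$

Let $\mathcal U$ be the union of the unreliable cubes. Summing over dyadic $\ell\ge\ell_n$ gives $P(z\in\mathcal U)\le C/K_0$ for every $z$. By Fubini's theorem and Markov's inequality, we can fix $K_0$ so that, with probability at least $1-\alpha/(3s)$,

$$\|D1_{\mathcal U}\|^2\le\|D\|^2/4.\tag{A.5}$$

This also fixes $K_1$ and $K_2$. Put $K_4=1+\sqrt d\,K_2$ and $K_3=(1+2^\beta)K_4$. None of these constants depends on $\eta$.

### A.3. Chaining

Put $\delta_r=E\{\sigma\psi_r(V)\}$.

**Lemma 3.** *For a sufficiently small constant $\eta$, if (A.5) holds and $\|D\|\ge2Mh^\beta$, then*

$$\|D\|\le C\sum_rb_rv_r^{-1/2}\|\delta_r\|.$$

*Proof. Step 1: stopping.* Fix $\tau\in I$. Call a dyadic cube $J$ of side $\rho\ge h$ *heavy* if $a_\tau(J)>M\rho^\beta$, and consider the maximal heavy cubes. The unit cube is not heavy.

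No strict ancestor of a maximal heavy cube $J$ is heavy. Comparing $J$ with its parent gives $a_\tau(J)\le M'\rho^\beta$. Thus every dyadic cube $J^+\supset J$ of side $\ell$, including $J$ itself, satisfies

$$a_\tau(J^+)\le M'\ell^\beta.\tag{A.6}$$

The complement of the heavy cubes is a union of non-heavy cubes of side $h$. It contributes at most $M^2h^{2\beta}\le\|D\|^2/4$ to $\|D\|^2$. Let $\mathcal S_\tau$ consist of the maximal heavy cubes that are not contained in $\mathcal U$. By (A.5),

$$\int_I\sum_{J\in\mathcal S_\tau}\|D_\tau\|_J^2\,d\tau\ge\|D\|^2/2.\tag{A.7}$$

*Step 2: a chain of surfaces.* Let $J\in\mathcal S_\tau$ have side $\rho$. Let $r_J$ be the largest level with $b_{r_J}\le\eta\rho^\beta$; it exists because $\rho\ge h$. If $\rho\ge\ell_n$, then $r_J=\eta\rho$. Whether or not $\rho\ge\ell_n$, it follows that $\ell(r)\ge\rho$ for all $r\ge r_J$.

For such $r$, the dyadic cube of side $\ell(r)$ containing $J$ is reliable and satisfies (A.6). Let $g$ be the polynomial that Lemma 2 provides for this cube. On each dyadic cube of side $r$ that meets $J$, add to $g$ a multiple of $b_r$, of size at most $K_2\ell(r)^\beta$, so that the result is within $b_r$ of $q_\tau$ at the center. This defines a function $u_r$ on $J$ that agrees on each such cube with a member of $\mathcal N_r$. The gradient bound in Lemma 2 gives

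$$\sup_J|u_r-q_\tau|\le b_r+\sqrt d\,rK_2\ell(r)^{\beta-1}=K_4b_r.\tag{A.8}$$

*Step 3: the finest surface detects the signal.* Let $\Pi$ denote averaging under $\nu$ over the dyadic cubes of side $\eta h$ in $[0,1]^s$. Apply (A.2) on the cubes of side $\rho$ that tile $J\times[0,1]$. Since $h\le\rho$ and $J$ is heavy,

$$\|D_\tau-\Pi D_\tau\|_J\le C\eta\{\|D_\tau\|_J+\rho^\beta\nu_Z(J)^{1/2}\}\le C\eta\|D_\tau\|_J.\tag{A.9}$$

Put

$$\Delta(x,y)=F(y\mid z,w)-\int F(y\mid z,w')\,d\nu_W(w').$$

Because $\nu$ is a product measure, $\Pi D_\tau$ is orthogonal to every function of $z$ alone. By (A.1), (A.8) and the density bound,

$$\big|F\{u_{r_J}(z)\mid x\}-\tau+\theta D_\tau(x)\big|\le LK_4\eta\rho^\beta$$

for some $\theta=\theta(x)\in[c,L]$. Combining these facts with (A.9) and heaviness gives

$$-\int_{J\times[0,1]}(\Pi D_\tau)(x)\,\Delta\{x,u_{r_J}(z)\}\,d\nu\ge(c-C\eta)\|D_\tau\|_J^2.$$

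The constants so far do not depend on $\eta$. Fix $\eta$ so that $C\eta\le c/2$; later constants may depend on it. Since $\Pi$ is an orthogonal projection, the Cauchy–Schwarz inequality gives

$$\|D_\tau\|_J\le C\|\Pi\Delta(\cdot,u_{r_J})\|_J.\tag{A.10}$$

*Step 4: telescoping.* On $J\times[0,1]$, define

$$\Gamma_\eta=\Delta(x,u_\eta),\qquad\Gamma_r=\Delta(x,u_r)-\Delta(x,u_{2r})\quad(r_J\le r<\eta).$$

Set $\Gamma_r=0$ for $r<r_J$, and also outside the cubes of $\mathcal S_\tau$. On each of these cubes, $\sum_r\Gamma_r=\Delta(\cdot,u_{r_J})$. By (A.7), (A.10) and the triangle inequality,

$$\|D\|\le C\sum_r\|\Pi\Gamma_r\|.\tag{A.11}$$

Let $B\subset J\times[0,1]$ be a box of level $r\ge r_J$. On $B$, each of the surfaces defining $\Gamma_r$ is a single polynomial. For $r<\eta$ they differ by at most $K_3b_r$, by (A.8). They therefore define a feature of $B$. By the construction of $V$, the corresponding coordinate of $\delta_r$ equals $\frac12\int_B\Gamma_r\,d\nu$.

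The boxes of level $r$ refine the cubes that define $\Pi$, and $\nu(B)\asymp v_r/b_r$. By Jensen's inequality, for each $\tau$, the integral $\int(\Pi\Gamma_r)^2d\nu$ is at most $Cb_r/v_r$ times the sum of the squared coordinates of $\delta_r$ used at $\tau$.

Finally, the density bound implies $q_{\tau'}-q_\tau\ge(\tau'-\tau)/L$ for $\tau'>\tau$. By (A.8), a given feature is therefore used only for $\tau$ in an interval of length $2LK_4b_r$. Integrating over $\tau$ gives

$$\|\Pi\Gamma_r\|^2\le Cb_r^2v_r^{-1}\|\delta_r\|^2.$$

Substitution in (A.11) completes the proof. ∎

### A.4. Proof of Theorem 1(ii)

At any point $(z,w,y)$, at most $C$ features of a given level are non-zero. To see this for $r<\eta$, note that both surfaces in (2.2) must pass within $K_3b_r$ of $y$ at $z$. For $u=g+ib_r$, this forces $|g(z)-y|\le(K_2+K_3)\ell(r)^\beta$. The separation in $\mathcal G$ leaves boundedly many $g$, and each allows boundedly many $i$. The same argument applies to $u'$. For $r=\eta$, the set $\mathcal N_\eta$ itself has bounded size.

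The density of $V$ is at most $L^3$, so each feature of level $r$ is non-zero with probability at most $Cv_r$. Hence $\Sigma_r=E(\psi_r\psi_r^\top)$ satisfies

$$\|\Sigma_r\|_{\rm op}\le Cv_r,\qquad{\rm tr}\,\Sigma_r\le C,\qquad\|\Sigma_r\|_F\le Cv_r^{1/2}.$$

The non-zero eigenvalues of $\Sigma$ are those of the operator $f\mapsto\sum_r\pi_r^2\langle\psi_r,E(\psi_rf)\rangle$ on square-integrable functions of $V$. Put $\mathcal E=\sum_rb_re_r$. The triangle inequality and (2.3) give

$$\sqrt\Lambda\,\|\Sigma\|_F+\Lambda\|\Sigma\|_{\rm op}\le C\sum_r\pi_r^2(\sqrt{\Lambda v_r}+\Lambda v_r)=Cn\mathcal E.$$

On the event (A.5), and for $C_2\ge 2M$, Lemma 3 and the Cauchy–Schwarz inequality give

$$\|D\|^2\le C\mathcal E\sum_r\pi_r^2\|\delta_r\|^2=C\mathcal E\|\delta\|^2.$$

By Lemma 1, the test then fails with probability at most

$$C\big(\mathcal E^4/\|D\|^4+\mathcal E^2/\|D\|^2\big).\tag{A.12}$$

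It remains to prove that $\mathcal E\le Ch^\beta$. Since $\sum_rb_r\le2$,

$$\mathcal E\le2(\Lambda/n)^{1/2}+(\Lambda/n^2)^{1/4}\sum_rb_r^{3/4}h^{-1/4}\min(r,h)^{-d/4}.$$

The terms with $r\ge\eta h$ sum to at most $Ch^{-s/4}$. Terms with $r<\eta h$ occur only if $h<\ell_n$. In that case $b_r=r\ell_n^{\beta-1}$ for these terms, and $r_0\asymp h^\beta\ell_n^{1-\beta}$. Each such term equals $\ell_n^{3(\beta-1)/4}h^{-1/4}r^{(3-d)/4}$.

If $d\le3$, there are at most $C\{1+\log(1/h)\}$ of these terms, and each is at most $h^{3/4}h^{-s/4}$. Their sum is at most $Ch^{-s/4}$. If $d\ge4$, they form a geometric series dominated by $r=r_0$, with sum at most $Ch^\beta\{\ell_n^{d(\beta-1)}h^{-\beta s-1}\}^{1/4}$. In both cases,

$$\mathcal E\le Ch^\beta\big\{(h_1/h)^\beta+(h_2/h)^{(4\beta+s)/4}+(h_3/h)^{(\beta s+1)/4}\big\}\le Ch^\beta.$$

By (A.3), a large $C_1$ makes (A.12) at most $\alpha/(3s)$. Each informative variable is thus missed with probability at most $\alpha/s$. Together with part (i), this proves the theorem. ∎

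### A.5. Proof of Theorem 2

*Reduction.* Let $z=(x^1,\ldots,x^d)$ and $Y=X^1+\cdots+X^d+Y_0$, with $Y_0\in[0,1]$. Observing $(X,Y)$ is equivalent to observing $(X,Y_0)$. We construct a null prior with active set $\{1,\ldots,d\}$. For each $l\ge s$, we construct an alternative prior with active set $\{1,\ldots,d,l\}$, and write $w=x^l$. Let $P_0$ and $P_l$ be the resulting mixture laws of a sample of Poisson$(2n)$ size.

Suppose that a selector has error probability at most $1/4$ on the supports of these priors. Applied to the first $n$ points of the Poisson sample, it has error probability at most $1/3$ for large $n$. Then, for some $l$, the event that it selects $\{1,\ldots,d,l\}$ has probability at most $1/\{3(p-d)\}$ under $P_0$, and at least $2/3$ under $P_l$. This forces $\chi^2(P_l\|P_0)\ge(p-d)/3$. It therefore suffices to show that

$$\log\{1+\chi^2(P_l\|P_0)\}<c_0\Lambda\tag{A.13}$$

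for a certain $c_0=c_0(s)>0$.

Fix a non-zero smooth function $\phi$ with compact support in $(0,1)^s$. Let $\phi_B$ be its copy rescaled to a dyadic cube $B$ of side $h$, with the same height. Fix also a smooth $\varsigma$ with values in $[0,1]$ and compact support in $(0,1)$, equal to $1$ on $[1/4,3/4]$. In this subsection $h$ is a free dyadic parameter.

Both constructions use a small constant $a>0$. In both, the conditional density of $Y_0$ is $1+O(a)$ on $[0,1]$. Its $\tau$-th quantile equals $\tau$ plus at most two sums of smooth bumps. The bumps in each sum have compact supports in disjoint open cubes of a common side $\rho$, and their derivatives of order $j\le k+1$ are $O(a\rho^{\beta-j})$. Such a sum has Hölder norm $O(a)$.

We fix $a$ so that the density lies in $[1/2,3/2]$ and these norms are small. Since $L\ge s+1/\tau_0$, Assumption 3 then holds. The linear trend gives each of the first $d$ variables a signal of at least $1/4$.

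*The scales $h_1$ and $h_2$.* Under the null, $Y_0$ is uniform and independent of $X$. Under the alternative, its distribution function on $[0,1]$ is

$$y-f_\epsilon(x)\varsigma(y),\qquad f_\epsilon=ah^\beta\sum_B\epsilon_B\phi_B,$$

with independent fair signs $\epsilon_B$. The quantile is a smooth function of $(f_\epsilon(x),\tau)$ that equals $\tau$ when $f_\epsilon(x)=0$, so it has the form described above. For $\tau\in[1/3,2/3]$ it equals $\tau+f_\epsilon(x)$. Hence $\kappa_l\ge ch^{\beta-1}$.

The second moment of the Poisson likelihood ratio is

$$E\exp\Big(2n\int\varsigma'^2\int f_\epsilon f_{\epsilon'}\Big)=\{\cosh(Cnh^{2\beta+s})\}^{h^{-s}}.$$

Its logarithm is at most $C\min(nh^{2\beta},n^2h^{4\beta+s})$. Thus (A.13) holds when $h$ is a sufficiently small multiple of $\max(h_1,h_2)$.

*The scale $\min(h_3,h_4)$: construction.* Put $\ell=\ell_n$ and $b=h^\beta$, where $h$ is a small multiple of $\min(h_3,h_4)$. Since $h_4=\ell_0^{(4\beta+d)/(s+\beta)}\le\ell_0$, we may assume that $h\le\ell/4$ and $b\le1/12$.

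Let $\zeta:\mathbb R^d\to\mathbb R^d$ be smooth, with compact support in $(-1/2,1/2)^d$ and $\zeta(u)=u$ on $[-1/4,1/4]^d$. For each dyadic cube $J$ of side $\ell$, draw $\xi_J$ independently and uniformly from $[-1,1]^d$. On $J$, set

$$g_\xi(z)=a\ell^\beta\langle\xi_J,\zeta\{(z-z_J)/\ell\}\rangle,\qquad G(z,y)=y-g_\xi(z)\varsigma(y).$$

For small $a$ we have $|g_\xi|\le1/12$. The function $g_\xi$ is affine on the *core* of $J$, that is, the concentric cube of side $\ell/2$. Under the null, $Y_0$ has distribution function $G$.

Let $H$ be the $d$-th derivative of a non-zero smooth function with compact support in $(0,1)$. Under the alternative, $Y_0$ has distribution function

$$G+ab\sum_{B,j}\epsilon_{Bj}\,\phi_B(z,w)\,H(G/b-j).$$

Here $B$ runs over the dyadic cubes of side $h$ whose $z$-projection lies in a core. The integer $j$ satisfies $[jb,(j+1)b]\subset[1/3,2/3]$, and the $\epsilon_{Bj}$ are independent fair signs. The conditional density is

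$$\begin{cases}1-g_\xi(z)\varsigma'(y),&y\notin[1/4,3/4],\\[2pt]1+a\sum_{B,j}\epsilon_{Bj}\phi_B(z,w)H'\{(y-g_\xi(z))/b-j\},&y\in[1/4,3/4].\end{cases}\tag{A.14}$$

Under the null, the first line is unchanged and the second equals $1$.

Let $\Psi(t,\cdot)$ be the inverse of $v\mapsto v+tH(v)$. For $\tau=b(j+v)$, with $j$ as above and $v\in[0,1]$, the alternative quantile of $Y_0$ is

$$\tau+g_\xi(z)+b\sum_B\{\Psi(a\epsilon_{Bj}\phi_B,v)-v\}.$$

At all other levels, and under the null, the quantile is a smooth function of $(g_\xi(z),\tau)$ that equals $\tau$ when $g_\xi(z)=0$. This verifies the form described above.

Moreover, $\partial_t\Psi=-H(\Psi)/\{1+tH'(\Psi)\}$, so $\int_0^1(\partial_t\Psi)^2dv\ge c$ for small $t$. The bands $[jb,(j+1)b]$ have total length at least $1/6$, and the cores have total volume $2^{-d}$. Hence $\kappa_l\ge cb/h=ch^{\beta-1}$.

*The scale $\min(h_3,h_4)$: likelihood ratio.* Under both mixtures, the data above different cubes $J$ are independent. Fix $J$, write $\xi=\xi_J$, and let $\chi_J^2$ be the divergence for the data above $J$. Let $E_*$ denote expectation under a Poisson process of constant intensity $2n$.

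Relative to that process, the likelihood factors as $O_\xi R_{\xi,\epsilon}$, with one factor for each line of (A.14). The two factors are independent under $E_*$, and the second equals $1$ under the null. With $\overline O=E_\xi O_\xi$, and primes denoting independent copies,

$$1+\chi_J^2=E_{\xi,\xi'}\big[\varrho(\xi,\xi')\,E_{\epsilon,\epsilon'}E_*(R_{\xi,\epsilon}R_{\xi',\epsilon'})\big],\qquad\varrho=E_*(O_\xi O_{\xi'}/\overline O).\tag{A.15}$$

Clearly $E\varrho=1$. Jensen's inequality gives $1/\overline O\le E_{\xi''}(1/O_{\xi''})$. Write $f_\xi$ for the first line of (A.14). The exponential formula for Poisson processes yields

$$\varrho\le E_{\xi''}\exp\Big\{2n\int\frac{(f_\xi-f_{\xi''})(f_{\xi'}-f_{\xi''})}{f_{\xi''}}\Big\}\le\exp(Cn\ell^{2\beta+d})\le C.\tag{A.16}$$

The same formula gives $E_*(R_{\xi,\epsilon}R_{\xi',\epsilon'})=\exp(\epsilon^\top A\epsilon')$, for a matrix $A$ that is block diagonal in $B$. To describe its entries, define

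$$\Phi(u)=\int\phi(u,w)^2dw,\qquad K(t)=\int H'(v)H'(v+t)\,dv,$$

$$\vartheta=a(\ell/h)^{\beta-1}(\xi-\xi'),\qquad U_\vartheta(t)=\int\Phi(u)K(\langle\vartheta,u\rangle+t)\,du.$$

Since $g_\xi-g_{\xi'}$ is affine on the core, a change of variables gives

$$A_{Bj,Bj'}=2na^2bh^s\,U_\vartheta(t_B+j-j')$$

for some $t_B\in\mathbb R$ that does not depend on $j$ or $j'$. By the Sobolev inequality on unit intervals and Plancherel's identity,

$$\sup_t\sum_{i\in\mathbb Z}U_\vartheta(t+i)^2\le CS(\vartheta),\qquad S(\vartheta)=\int(1+\lambda^2)|\widehat K(\lambda)|^2|\widehat\Phi(\lambda\vartheta)|^2d\lambda,$$

where hats denote Fourier transforms. There are at most $\ell^dh^{-s}b^{-1}$ pairs $(B,j)$ above $J$. Therefore

$$\|A\|_F^2\le Cn^2\ell^dh^{s+\beta}S(\vartheta).\tag{A.17}$$

The function $S$ is bounded. It is also integrable:

$$\int_{\mathbb R^d}S(\vartheta)\,d\vartheta=\|\widehat\Phi\|_2^2\int(1+\lambda^2)|\lambda|^{-d}|\widehat K(\lambda)|^2d\lambda<\infty.$$

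Here we used that $\widehat K$ decays rapidly and, by the choice of $H$, is $O(|\lambda|^{2d+2})$ at the origin. The density of $\vartheta$ is at most $C(h/\ell)^{d(\beta-1)}$, so

$$ES(\vartheta)\le C(h/\ell)^{d(\beta-1)}.\tag{A.18}$$

Since $h$ is at most a small multiple of $h_4$, (A.17) gives $\|A\|_F^2\le1/2$ for all $\xi,\xi'$. Let $N$ be a standard Gaussian vector. Using $\cosh t\le e^{t^2/2}$ twice, we obtain

$$Ee^{\epsilon^\top A\epsilon'}\le Ee^{N^\top A\epsilon'}\le Ee^{\|A^\top N\|^2/2}=\det({\rm Id}-AA^\top)^{-1/2}\le e^{\|A\|_F^2}\le1+2\|A\|_F^2.$$

Together with (A.15)–(A.18), this gives

$$\chi_J^2\le Cn^2\ell^dh^{s+\beta}(h/\ell)^{d(\beta-1)}.$$

There are $\ell^{-d}$ cubes $J$, and $s+\beta+d(\beta-1)=\beta s+1$. Consequently,

$$\log\{1+\chi^2(P_l\|P_0)\}\le Cn^2h^{\beta s+1}\ell^{-d(\beta-1)}\le C(h/h_3)^{\beta s+1}\Lambda.$$

This proves (A.13) when $h$ is a sufficiently small multiple of $\min(h_3,h_4)$. Using whichever construction has the larger scale proves the theorem. ∎

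### A.6. Proof of Proposition 1

In the first construction of Section A.5, the conditional mean of $Y_0$ is $1/2+f_\epsilon\int\varsigma$. That construction therefore gives the lower bound.

For the upper bound, take a dyadic $h\asymp\max(h_1,h_2)$. Run Algorithm 1 with the features $y1_B(z,w)$, where $B$ ranges over the dyadic cubes of side $\eta h$. The matrix $\Sigma$ is diagonal, with $\|\Sigma\|_{\rm op}\le Ch^s$ and $\|\Sigma\|_F\le Ch^{s/2}$.

Put $D=\mu-\int\mu\,d\nu_W$. As in (A.3), a signal that is a large multiple of $h^{\beta-1}$ gives $\|D\|_{L^2(\nu)}\ge C_2h^\beta$ with $C_2$ large. As in (A.9), a small $\eta$ then gives $\|\Pi D\|_{L^2(\nu)}\ge\|D\|_{L^2(\nu)}/2$. The coordinates of $\delta$ are $\frac12\int_BD\,d\nu$, so $\|\delta\|^2\ge cC_2^2h^{s+2\beta}$. Lemma 1 and the bound on false selections in Section A.1 finish the proof. ∎

### A.7. Proof of Theorem 3

Theorem 1 with $\alpha=1/8$ and Theorem 2 give

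$$c\max\{h_1,h_2,\min(h_3,h_4)\}^{\beta-1}\le\kappa^*\le Ch_*^{\beta-1}.$$

The two sides match whenever $h_3\le\max(h_2,h_4)$. Put $\gamma=d(\beta-1)-3\beta$. From (2.1),

$$(h_3/h_2)^{\beta s+1}=\ell_0^{d(\beta-1)}h_2^{-\gamma},\qquad h_3^\gamma=\ell_0^{d(\beta-1)}(h_2/h_3)^{4\beta+s}.\tag{A.19}$$

(i) Suppose that $h_3>h_2$. By (A.19), $\gamma>0$ and $h_3<\ell_0^{1+3\beta/\gamma}$. On the other hand, $h_4=\ell_0^{1+(3\beta-1)/(s+\beta)}$. For $\beta\le2$ we have $\gamma\le d<s+\beta$, and hence $h_3<h_4$.

(ii) If $\gamma\le0$, then (A.19) gives $h_3\le h_2$. If $\gamma>0$, the first expression in (A.19) decreases in $\Lambda\ge1$. At $\Lambda=1$, it equals $n$ raised to the power

$$\frac{2\gamma}{4\beta+s}-\frac{d(\beta-1)}{2\beta+d}=\frac{(\beta-1)d(d-1)-6\beta(2\beta+d)}{(4\beta+s)(2\beta+d)}.\tag{A.20}$$

Thus (3.1) implies $h_3\le h_2$, and Proposition 1 gives $\kappa^*\asymp\kappa^{\rm mean}$.

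The numerator in (A.20) is convex in $d$ and negative at $d=0$. At $d=13$ it equals $-(12\beta^2-78\beta+156)$, which is negative for every $\beta$. Hence (3.1) holds whenever $s\le14$.

(iii) If (3.1) fails and $\Lambda=n^{o(1)}$, then (A.20) gives $h_3/h_2\ge n^c$ for some $c>0$, while $h_1=o(h_2)$. Moreover,

$$h_3=\ell_0^{(4\beta+d+\beta d)/(\beta s+1)+o(1)},\qquad h_4=\ell_0^{(4\beta+d)/(s+\beta)}.$$

The first exponent exceeds the second by

$$\frac{d\,(d-3\beta^2+5\beta)}{(\beta s+1)(s+\beta)}+o(1).$$

Thus $h_3\le h_4$ for large $n$ when $d>3\beta^2-5\beta$. Finally, the failure of (3.1) implies $d\ge14$, whereas $3\beta^2-5\beta\le12$ for $1<\beta\le3$. ∎

## References

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *The Annals of Statistics* **49**, 3070-3102.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society Series B* **80**, 551-577.

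Chen, F., He, X. and Wang, J. (2021). Learning sparse conditional distribution: an efficient kernel-based approach. *Electronic Journal of Statistics* **15**. doi:10.1214/21-EJS1824.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *The Annals of Statistics* **40**, 2667-2696.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

He, X., Wang, J. and Lv, S. (2018). Gradient-induced model-free variable selection with composite quantile regression. *Statistica Sinica* **28**, 1521-1538.

He, X., Wang, J. and Lv, S. (2021). Efficient kernel-based variable selection with sparsistency. *Statistica Sinica* **31**. arXiv:1802.09246.

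Huang, Z., Deb, N. and Sen, B. (2022). Kernel partial correlation coefficient: a measure of conditional dependence. *Journal of Machine Learning Research* **23**.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* **30**, 683-711.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *The Annals of Statistics* **49**, 2151-2177.

Neykov, M., Wasserman, L., Kim, I. and Balakrishnan, S. (2023). Nearly minimax optimal Wasserstein conditional independence testing. arXiv:2308.08672.

Steinwart, I. and Christmann, A. (2011). Estimating conditional quantiles with the help of the pinball loss. *Bernoulli* **17**, 211-225.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10**, 1040-1053.

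van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Ye, G. and Xie, X. (2012). Learning sparse gradients for variable selection and dimension reduction. *Machine Learning* **87**, 303-355.
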